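\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A short proof for the stochastic heavy-ball method]{A short convergence proof for a stochastic heavy-ball method for linear ill-posed problems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Jin and Liu proved that a stochastic heavy-ball method, with step-sizes $\eta_i/(n+2)$, $\eta_i\|A_i\|^2<1$, and momentum coefficients $n/(n+2)$, regularizes a linear system $A_ix=y_i$ in Hilbert spaces under {\it a priori} stopping, and has mean square error $O(\delta)$ under a benchmark source condition. We give a short proof of both theorems, with the same hypotheses and constants. It applies one energy inequality in two norms and needs neither dual iterates nor a perturbed initial guess. The same inequality covers their Banach space method with a strongly convex penalty, for which we also prove, under their step-size condition, convergence without a source condition.
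\end{abstract}

\maketitle

\section{\bf Introduction}

Let $A_i:X\to Y_i$, $i=1,\dots,p$, be bounded linear operators between real Hilbert spaces, and suppose that the system
\begin{align}\label{sys}
A_ix=y_i,\quad i=1,\dots,p,
\end{align}
is solvable. We seek the solution $x^\dag$ nearest to a given $x_0\in X$. Write $Y:=Y_1\times\cdots\times Y_p$ and $Ax:=(A_1x,\dots,A_px)$. The available data $y_i^\delta$ satisfy
$$
\|y_i^\delta-y_i\|\le\delta_i,\qquad \delta^2:=\delta_1^2+\cdots+\delta_p^2 .
$$
When the range of $A$ is not closed, the problem is ill-posed and an iterative solver has to be stopped early \cite{EHN1996}.

For large $p$ it is attractive to work with one randomly drawn equation per step, as the stochastic gradient method does \cite{JLu2019,JLZ2023}. Adding Polyak's momentum term \cite{P1964} gives the iteration
\begin{align}\label{SHB}
x_{n+1}^\delta=x_n^\delta-\alpha_n\eta_{i_n}A_{i_n}^*(A_{i_n}x_n^\delta-y_{i_n}^\delta)+\beta_n(x_n^\delta-x_{n-1}^\delta).
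\end{align}
Jin and Liu \cite{JL2024} studied it with the coefficients
\begin{align}\label{ab}
\alpha_n=\frac1{n+2},\qquad \beta_n=\frac n{n+2}
\end{align}
of \cite{GFJ2015} and with $0<\eta_i<1/\|A_i\|^2$. Their main results \cite[Theorems 2.5 and 2.6]{JL2024} say that $\EE[\|x_{n_\delta}^\delta-x^\dag\|^2]$ is $O(\delta)$ if $x^\dag-x_0\in\operatorname{Ran}(A^*)$ and $(n_\delta+1)/p\sim\delta^{-1}$, and that it tends to zero without any source condition if $n_\delta\to\infty$ and $\delta^2n_\delta\to0$. Their proof contains four energy computations. One gives stability, one concerns a dual sequence in $Y$, one cancels the residual terms which that sequence produces, and one compares the iterates with a second run started from a perturbed initial guess. We know of no other proof. The later work of Gu and Jin \cite{GJ2026} treats adaptive coefficients and {\it a posteriori} stopping, and does not cover (\ref{ab}).

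We prove both theorems from a single three-line energy computation. In the norm of $X$ it gives stability. In the norm defined by
$$
I+c_0\Big(tI+\sum_{i=1}^p\eta_iA_i^*A_i\Big)^{-1},\qquad t>0,\quad c_0:=\min_i(1-\eta_i\|A_i\|^2),
$$
it bounds the error for exact data. This norm is finite on all of $X$, so the bound needs no source condition. Letting $t\to0$ gives the rate, and taking $t=p/(n+1)$ gives convergence.

Several ingredients are borrowed. The moving-average form of the iteration and the energy come from Sebbouh, Gower and Defazio \cite{SGD2021}; see also \cite{GFJ2015}. The splitting of the error and the stability estimate are those of \cite{JL2024}, and the sum of two energies in \cite[Lemma 2.4]{JL2024} is formally the case $t=0$ of our weighted energy. For least squares problems, Berthier, Bach and Gaillard \cite{BBG2020} measure the stochastic gradient error with negative powers of the covariance operator, and regularized inverses appear in \cite{DFB2017}. Our bound is of the approximate source condition type \cite{H2006}. What we add is the observation that the above weight is compatible with (\ref{SHB}) for the full range of step-sizes, so that it replaces the dual sequence, the cancellation and the perturbed run together.

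Section \ref{sect2} contains the complete proof of the two theorems. Section \ref{sect3}, which that proof does not use, applies the same energy inequality to the Banach space method of \cite{JL2024}. Under the step-size condition imposed there, it recovers the known rate and proves the convergence statement left open in \cite[Remark 3.1]{JL2024}.

\section{\bf Convergence analysis}\label{sect2}

The method to be analyzed is the following.

\begin{algorithm}\label{alg1}
Fix $x_0\in X$ and $\eta_1,\dots,\eta_p>0$, and put $x_{-1}^\delta=x_0^\delta=x_0$. For $n\ge0$, draw $i_n$ uniformly from $\{1,\dots,p\}$, independently of the earlier indices, and compute $x_{n+1}^\delta$ from (\ref{SHB}) and (\ref{ab}).
\end{algorithm}

Let $x_n$ denote the iterates obtained from the exact data with the same indices. Every random variable below takes finitely many values. We absorb the step-sizes into the operators by setting
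$$
B_i:=\sqrt{\eta_i}A_i,\qquad b_i:=\sqrt{\eta_i}\,y_i,\qquad b_i^\delta:=\sqrt{\eta_i}\,y_i^\delta,
$$
and we collect these in $B:X\to Y$ and $b,b^\delta\in Y$. With $\bar\eta:=\max_i\eta_i$ and $c_0$ as above,
$$
\|B_i\|^2\le1-c_0,\qquad \|b^\delta-b\|^2\le\bar\eta\delta^2 .
$$
For a bounded self-adjoint operator $W\ge0$ we write $\|u\|_W^2:=\ip{Wu}{u}$. We begin with the energy inequality.

\begin{lemma}\label{energy}
Let $H$ be a real Hilbert space, $W\ge0$ a bounded self-adjoint operator on $H$, $f:H\to\mathbb R$ convex and differentiable, and $\sigma\ge0$. Let $g_1,\dots,g_p:H\to H$ satisfy, for all $u\in H$,
\begin{align}\label{hyp}
2\sum_{i=1}^pWg_i(u)=\nabla f(u),\qquad
\sum_{i=1}^p\|g_i(u)\|_W^2\le\ip{\nabla f(u)}{u}-f(u)+\sigma .
\end{align}
Given $e_{-1}=e_0\in H$, define, with $i_n$, $\alpha_n$, $\beta_n$ as in Algorithm \ref{alg1},
$$
e_{n+1}=e_n-\alpha_ng_{i_n}(e_n)+\beta_n(e_n-e_{n-1}),\qquad w_n=e_n+n(e_n-e_{n-1}).
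$$
Then, for all $n\ge0$, $e_n$ is the mean of $w_0,\dots,w_n$ and
\begin{align}\label{E1}
\EE[\|w_{n+1}\|_W^2]+\frac{n+1}p\,\EE[f(e_n)]\le\|e_0\|_W^2+\frac{n+1}p\,\sigma .
\end{align}
If moreover $f\ge0$, then
\begin{align}\label{E2}
\EE[\|e_n\|_W^2]\le\|e_0\|_W^2+\frac np\,\sigma .
\end{align}
\end{lemma}

\begin{proof}
Summing $w_k=(k+1)e_k-ke_{k-1}$ gives the first claim. Multiplying the recursion by $n+2$ gives $w_{n+1}=w_n-g_{i_n}(e_n)$. Since $i_n$ is independent of $(e_n,w_n)$, we obtain from (\ref{hyp}) and the convexity of $f$ that
\begin{align*}
p\,\EE\big[\|w_{n+1}\|_W^2-\|w_n\|_W^2\big]
&=\EE\Big[-\ip{\nabla f(e_n)}{w_n}+\sum_{i=1}^p\|g_i(e_n)\|_W^2\Big]\\
&\le\EE\big[-n\ip{\nabla f(e_n)}{e_n-e_{n-1}}-f(e_n)\big]+\sigma\\
&\le\EE\big[nf(e_{n-1})-(n+1)f(e_n)\big]+\sigma .
\end{align*}
This telescopes to (\ref{E1}). If $f\ge0$, then $\EE[\|w_k\|_W^2]\le\|e_0\|_W^2+n\sigma/p$ for $0\le k\le n$, and (\ref{E2}) follows from the convexity of $\|\cdot\|_W^2$.
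\end{proof}

\subsection{\bf Stability estimate}

The choice $W=I$ controls the propagation of the noise.

\begin{lemma}\label{stab}
If $0<\eta_i<1/\|A_i\|^2$ for all $i$, then for all $n\ge0$,
$$
\EE[\|x_n^\delta-x_n\|^2]\le\frac{\bar\eta}{c_0p}\,n\delta^2 .
$$
\end{lemma}

\begin{proof}
Put $\varepsilon:=b^\delta-b$. The sequence $e_n:=x_n^\delta-x_n$ obeys the recursion of Lemma \ref{energy} with $e_0=0$ and $g_i(u)=B_i^*(B_iu-\varepsilon_i)$. Take $W=I$ and $f(u)=\|r\|^2$, where $r:=Bu-\varepsilon$. Then $\nabla f(u)=2B^*r=2\sum_ig_i(u)$ and
$$
\sum_{i=1}^p\|g_i(u)\|^2\le(1-c_0)\|r\|^2\le\|r\|^2+2\ip r\varepsilon+\frac{\|\varepsilon\|^2}{c_0}
=\ip{\nabla f(u)}{u}-f(u)+\frac{\|\varepsilon\|^2}{c_0}.
$$
So (\ref{hyp}) holds with $\sigma=\bar\eta\delta^2/c_0$, and (\ref{E2}) is the assertion.
\end{proof}

\subsection{\bf Rate of convergence}

For exact data we change the norm. For $\lambda\in Y$ let
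$$
M(\lambda):=\|x_0-x^\dag\|^2+c_0\sum_{i=1}^p\frac{\|\lambda_i\|^2}{\eta_i}.
$$

\begin{lemma}\label{exact}
If $0<\eta_i<1/\|A_i\|^2$ for all $i$, then for all $n\ge0$, $t>0$ and $\lambda\in Y$,
$$
\EE[\|x_n-x^\dag\|^2]\le\Big(\frac p{n+1}+t\Big)\Big(\frac{M(\lambda)}{c_0}+\frac{\|x^\dag-x_0-A^*\lambda\|^2}t\Big).
$$
\end{lemma}

\begin{proof}
Let $G:=(tI+B^*B)^{-1}$. For $x\in X$ and $v\in Y$ we have
\begin{align}\label{res}
\|x\|_G^2\le\|v\|^2+t^{-1}\|x-B^*v\|^2 .
\end{align}
Indeed, with $z=Gx$, this is the Cauchy--Schwarz inequality applied to the right-hand side of
$$
\|x\|_G^2=\|Bz\|^2+t\|z\|^2=\ip{Bz}{v}+\ip{z}{x-B^*v}.
$$

The sequence $e_n:=x_n-x^\dag$ obeys the recursion of Lemma \ref{energy} with $g_i(u)=B_i^*B_iu$. Take
$$
W:=I+c_0G,\qquad f(u):=\ip{WB^*Bu}{u}=\|Bu\|^2+c_0\big(\|u\|^2-t\|u\|_G^2\big),
$$
where we used $GB^*B=I-tG$. As $tG\le I$, the operator $WB^*B$ is self-adjoint and dominates $B^*B$. Hence $f$ is convex and nonnegative, and $\nabla f(u)=2\sum_iWg_i(u)$. Applying (\ref{res}) to $x=B^*v$, where $v$ has a single nonzero component $v_i$, gives
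$$
\|B_i^*v_i\|_W^2\le(1-c_0)\|v_i\|^2+c_0\|v_i\|^2=\|v_i\|^2 .
$$
Therefore
$$
\sum_{i=1}^p\|g_i(u)\|_W^2\le\|Bu\|^2\le f(u)=\ip{\nabla f(u)}{u}-f(u),
$$
and (\ref{hyp}) holds with $\sigma=0$. The formula for $f$ also shows that $c_0\|u\|^2\le f(u)+t\|u\|_W^2$. By (\ref{E1}) and (\ref{E2}),
\begin{align}\label{key}
c_0\,\EE[\|e_n\|^2]\le\Big(\frac p{n+1}+t\Big)\|e_0\|_W^2
=\Big(\frac p{n+1}+t\Big)\big(\|e_0\|^2+c_0\|e_0\|_G^2\big).
\end{align}
It remains to bound $\|e_0\|_G^2$ by (\ref{res}) with $v_i=-\lambda_i/\sqrt{\eta_i}$.
\end{proof}

Since $\|x_n^\delta-x^\dag\|^2\le2\|x_n-x^\dag\|^2+2\|x_n^\delta-x_n\|^2$, Lemmas \ref{stab} and \ref{exact} give
\begin{align}\label{main}
\EE[\|x_n^\delta-x^\dag\|^2]\le2\Big(\frac p{n+1}+t\Big)\Big(\frac{M(\lambda)}{c_0}+\frac{\|x^\dag-x_0-A^*\lambda\|^2}t\Big)+\frac{2\bar\eta}{c_0p}\,n\delta^2
\end{align}
for all $n\ge0$, $t>0$ and $\lambda\in Y$. Both main theorems can be read off from this bound.

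\begin{theorem}[{\cite[Theorem 2.5]{JL2024}}]\label{rate}
In Algorithm \ref{alg1} let $0<\eta_i<1/\|A_i\|^2$ for all $i$. Suppose that $x^\dag-x_0=A^*\lambda^\dag$ for some $\lambda^\dag\in Y$, and put $M_0:=M(\lambda^\dag)$. Then, for all $n\ge0$,
$$
\EE[\|x_n^\delta-x^\dag\|^2]\le\frac{2pM_0}{c_0(n+1)}+\frac{2\bar\eta}{c_0p}\,n\delta^2 .
$$
In particular, if $\kappa_1\le\delta(n_\delta+1)/p\le\kappa_2$ with constants $\kappa_1,\kappa_2>0$, then
$$
\EE[\|x_{n_\delta}^\delta-x^\dag\|^2]\le\frac2{c_0}\Big(\frac{M_0}{\kappa_1}+\bar\eta\kappa_2\Big)\delta .
$$
\end{theorem}

\begin{proof}
Take $\lambda=\lambda^\dag$ in (\ref{main}) and let $t\to0$.
\end{proof}

\subsection{\bf Convergence}

We now drop the source condition.

\begin{theorem}[{\cite[Theorem 2.6]{JL2024}}]\label{conv}
In Algorithm \ref{alg1} let $0<\eta_i<1/\|A_i\|^2$ for all $i$. If $n_\delta\to\infty$ and $\delta^2n_\delta\to0$ as $\delta\to0$, then
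$$
\lim_{\delta\to0}\EE[\|x_{n_\delta}^\delta-x^\dag\|^2]=0 .
$$
\end{theorem}

\begin{proof}
Taking $n=n_\delta$ and $t=p/(n_\delta+1)$ in (\ref{main}) gives, for every $\lambda\in Y$,
$$
\limsup_{\delta\to0}\EE[\|x_{n_\delta}^\delta-x^\dag\|^2]\le4\|x^\dag-x_0-A^*\lambda\|^2 .
$$
As $x^\dag$ is the solution nearest to $x_0$, we have $x^\dag-x_0\in\operatorname{Null}(A)^\perp=\overline{\operatorname{Ran}(A^*)}$. So the infimum of the right-hand side over $\lambda$ is zero.
\end{proof}

\begin{remark}
The proof also gives the intermediate rates. Let $x^\dag-x_0=(A^*A)^\nu\omega$ with $0<\nu\le1/2$, and let $\underline\eta:=\min_i\eta_i$. Since $G\le(tI+\underline\eta A^*A)^{-1}$ and $s^{2\nu}\le1+s$ for $s\ge0$, spectral calculus yields $t\|x_0-x^\dag\|_G^2\le(t/\underline\eta)^{2\nu}\|\omega\|^2$. With $t=p/(n_\delta+1)\sim\delta^{2/(2\nu+1)}$, (\ref{key}) and Lemma \ref{stab} give $\EE[\|x_{n_\delta}^\delta-x^\dag\|^2]=O(\delta^{4\nu/(2\nu+1)})$ as $\delta\to0$.
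\end{remark}

\section{\bf Extension}\label{sect3}

Now let $X$ be a real Banach space, the $Y_i$ still being Hilbert spaces. Let $\R:X\to(-\infty,\infty]$ be proper, lower semi-continuous and strongly convex, that is, for some $\mu>0$,
$$
\R(sx'+(1-s)x)+\mu s(1-s)\|x'-x\|^2\le s\R(x')+(1-s)\R(x)
$$
for all $x,x'\in X$ and $0<s<1$. We use the following standard facts \cite[Section 3.5]{Z2002}. Such a function has a unique minimizer and satisfies
\begin{align}\label{sc}
\R(x')-\R(x)-\ip\xi{x'-x}\ge\mu\|x'-x\|^2\qquad\text{for }\xi\in\partial\R(x).
\end{align}
Its convex conjugate $\R^*$ is Fr\'echet differentiable on $X^*$, the gradient takes values in $X$, and $x=\nabla\R^*(\xi)$ if and only if $\xi\in\partial\R(x)$.

We assume that (\ref{sys}) has a solution at which $\R$ is finite. From now on $x^\dag$ is the unique solution with the least value of $\R$. The method of \cite[Section 3]{JL2024} is as follows.

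\begin{algorithm}\label{alg2}
Put $\xi_{-1}^\delta=\xi_0^\delta=0$. With $i_n$, $\alpha_n$, $\beta_n$ as in Algorithm \ref{alg1}, compute for $n\ge0$
$$
x_n^\delta=\nabla\R^*(\xi_n^\delta),\qquad
\xi_{n+1}^\delta=\xi_n^\delta-\alpha_n\eta_{i_n}A_{i_n}^*(A_{i_n}x_n^\delta-y_{i_n}^\delta)+\beta_n(\xi_n^\delta-\xi_{n-1}^\delta).
$$
\end{algorithm}

As in \cite{JL2024}, the step-size condition now involves $\|A\|$ rather than $\|A_i\|$, so this section does not contain the previous one. We keep the notation $B$, $b$, $b^\delta$, $\bar\eta$ and set $c_1:=1-\bar\eta\|A\|^2/(2\mu)$. We compare the iterates with an arbitrary dual point, as is done for the deterministic dual gradient method in \cite{Jin2022}.

\begin{lemma}\label{ban}
In Algorithm \ref{alg2} let $0<\eta_i<2\mu/\|A\|^2$ for all $i$. Let $\bar x\in X$ and $v\in Y$ satisfy $B^*v\in\partial\R(\bar x)$, and put $\rho:=\|B\bar x-b^\delta\|$. Then, for $n\ge0$ and $m:=(n+1)/p$,
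$$
\mu\,\EE[\|x_n^\delta-\bar x\|^2]\le\frac{\|v\|^2}m+\Big(2m+\frac1{c_1}\Big)\rho^2 .
$$
\end{lemma}

\begin{proof}
For $u\in Y$ let $x(u):=\nabla\R^*(B^*(v+u))$, so that $x(0)=\bar x$, and let
$$
f(u):=2\big(\R^*(B^*(v+u))-\R^*(B^*v)-\ip u{b^\delta}\big).
$$
Let $g_i(u)\in Y$ have $i$-th component $B_ix(u)-b_i^\delta$ and all other components zero. Then $f$ is convex and $\nabla f(u)=2(Bx(u)-b^\delta)=2\sum_ig_i(u)$. Define $e_k$ and $w_k$ as in Lemma \ref{energy}, with $H=Y$ and $e_0=-v$. By induction $\xi_k^\delta=B^*(v+e_k)$, so $x_k^\delta=x(e_k)$.

The identity $\R^*(\xi)=\ip\xi x-\R(x)$ for $\xi\in\partial\R(x)$ and (\ref{sc}) give
\begin{align*}
&f(u')-f(u)-\ip{\nabla f(u)}{u'-u}\\
&\quad=2\big(\R(x(u))-\R(x(u'))-\ip{B^*(v+u')}{x(u)-x(u')}\big)\ge2\mu\|x(u)-x(u')\|^2 .
\end{align*}
Setting either argument equal to zero, we obtain
$$
\ip{\nabla f(u)}{u}-f(u)\ge2\mu\|x(u)-\bar x\|^2,\qquad f(u)\ge2\mu\|x(u)-\bar x\|^2-2\rho\|u\| .
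$$
Since $\|B\|^2\le2\mu(1-c_1)$, the Cauchy--Schwarz inequality gives
$$
\sum_{i=1}^p\|g_i(u)\|^2\le\big(\|B\|\|x(u)-\bar x\|+\rho\big)^2\le2\mu\|x(u)-\bar x\|^2+\frac{\rho^2}{c_1}.
$$
Thus (\ref{hyp}) holds with $W=I$ and $\sigma=\rho^2/c_1$.

Put $U:=\max_{0\le k\le n+1}(\EE[\|w_k\|^2])^{1/2}$ and $D:=\|v\|^2+m\rho^2/c_1+2m^2\rho^2$. For $0\le k\le n$ we have $\EE[\|e_k\|]\le U$, because $e_k$ is the mean of $w_0,\dots,w_k$. Hence (\ref{E1}) gives
$$
\EE[\|w_{k+1}\|^2]+\frac{2\mu(k+1)}p\,\EE[\|x_k^\delta-\bar x\|^2]\le\|v\|^2+\frac{m\rho^2}{c_1}+2m\rho U\le D+\frac{U^2}2 .
$$
As also $\|w_0\|^2\le D$, it follows that $U^2\le2D$. The case $k=n$ now gives $2\mu m\,\EE[\|x_n^\delta-\bar x\|^2]\le2D$, which is the assertion.
\end{proof}

Part (i) of the next theorem recovers \cite[Theorem 3.2]{JL2024}. Part (ii) is the statement left open in \cite[Remark 3.1]{JL2024}.

\begin{theorem}
In Algorithm \ref{alg2} let $0<\eta_i<2\mu/\|A\|^2$ for all $i$.
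\begin{enumerate}
\item[(i)] If $A^*\lambda^\dag\in\partial\R(x^\dag)$ for some $\lambda^\dag\in Y$, then for all $n\ge0$,
$$
\mu\,\EE[\|x_n^\delta-x^\dag\|^2]\le\frac p{n+1}\sum_{i=1}^p\frac{\|\lambda_i^\dag\|^2}{\eta_i}+\Big(\frac{2(n+1)}p+\frac1{c_1}\Big)\bar\eta\delta^2 .
$$
The right-hand side is $O(\delta)$ as $\delta\to0$ when $(n+1)/p\sim\delta^{-1}$.
\item[(ii)] Without any source condition, if $n_\delta\to\infty$ and $\delta^2n_\delta\to0$ as $\delta\to0$, then $\EE[\|x_{n_\delta}^\delta-x^\dag\|^2]\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Lemma \ref{ban} with $\bar x=x^\dag$ and $v_i=\lambda_i^\dag/\sqrt{\eta_i}$.

For (ii) we compare with Tikhonov regularization. For $m>0$ let $\bar x_m$ minimize $J_m(x):=\R(x)+\frac m2\|Bx-b\|^2$, and put $j_m:=J_m(\bar x_m)\le\R(x^\dag)$. For $m'\ge m$, (\ref{sc}) applied to $J_m$ gives
$$
j_{m'}\ge J_m(\bar x_{m'})\ge j_m+\mu\|\bar x_{m'}-\bar x_m\|^2 .
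$$
So $j_m$ converges as $m\to\infty$, and $\bar x_m$ converges to some $x_*\in X$. Moreover
$$
0\le\theta_m:=m\|B\bar x_m-b\|^2\le2\big(\R(x^\dag)-\R(\bar x_m)\big).
$$
As $\R$ is bounded below and lower semi-continuous, this shows that $Bx_*=b$ and $\R(x_*)\le\R(x^\dag)$. Hence $x_*=x^\dag$, and lower semi-continuity then gives $\theta_m\to0$.

The optimality condition for $\bar x_m$ reads $B^*v\in\partial\R(\bar x_m)$ with $v=m(b-B\bar x_m)$. Apply Lemma \ref{ban} with this pair and $m=(n_\delta+1)/p$. As $\delta\to0$ we have $m\to\infty$, $\|v\|^2/m=\theta_m\to0$ and $m\rho^2\le2\theta_m+2\bar\eta m\delta^2\to0$. Therefore $\EE[\|x_{n_\delta}^\delta-\bar x_m\|^2]\to0$. Together with $\bar x_m\to x^\dag$, this proves (ii).
\end{proof}

\section{\bf Conclusion}

For the coefficients (\ref{ab}) and step-sizes with $\eta_i\|A_i\|^2<1$, the rate and the regularization property in Hilbert spaces are two cases of the bound (\ref{main}). That bound comes from one energy inequality, used once in the given norm and once in a resolvent-weighted norm. In Banach spaces, with $\eta_i\|A\|^2<2\mu$, the same inequality gives the rate and also convergence without a source condition. All our stopping rules are {\it a priori}. We have not treated the variant of \cite{JL2024} in which the discrepancy principle determines the step-sizes.

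\end{document}
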